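\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{dsfont}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A short proof of the PRSA central limit theorem]{A short proof of the central limit theorem for phase-rectified signal averaging (PRSA)}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Phase-rectified signal averaging (PRSA) averages the segments of a time series that surround its sufficiently large increments. Akahori, Najnudel, Wu and Yen proved that the output is asymptotically normal when the input is a stationary Gaussian process whose covariance decays faster than every power. We give a short, self-contained proof that needs only an absolutely summable covariance. One inequality, obtained by Gaussian integration by parts, bounds the cost of making blocks of summands independent. It yields the law of large numbers and the convergence of the series for the limiting covariance, and it reduces the theorem to the central limit theorem for independent, identically distributed variables. No cumulants, Hermite expansions, spectral representations or limit theorems for dependent variables are used.
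\end{abstract}

\maketitle

\section{Introduction}

Long physiological recordings, such as heartbeat intervals, often contain oscillations whose phase is repeatedly reset. Phase-rectified signal averaging (PRSA) was proposed by Bauer et al.\ \cite{Bauer} to make such oscillations visible. In its usual form, it marks the times at which the increment of the signal exceeds a threshold and averages the windows centered at those times. Since the signal itself selects the windows, even pure noise can produce a structured output. To interpret the output, one needs to know its limit and its fluctuations under a null model.

Akahori, Najnudel, Wu and Yen \cite{ANWY} answered this question for stationary Gaussian input. Their main result, \cite[Theorem 4.8]{ANWY}, is a central limit theorem (CLT) for the PRSA output when the covariance decays faster than every power. The difficulty is that the summands $x_{m+\ell}\one_{x_m-x_{m-1}>c}$ are dependent, unbounded and discontinuous. Their proof truncates and smooths products of such terms, optimizes the resulting covariance bound, and then controls the joint cumulants of every order.

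In this paper, we prove that theorem by cutting the sum into blocks and moving the underlying Gaussian vector continuously to one whose blocks are independent. The cost is at most a constant times the sum of the covariances that have been removed (Proposition \ref{prop:comparison}). The constant is insensitive to the jump at the threshold, because the jump enters only through a two-dimensional Gaussian density. A quadratic test function then gives all the covariance bounds we need, and an exponential test function gives the CLT (Theorem \ref{thm:clt}). We obtain the full conclusion of \cite[Theorem 4.8]{ANWY}, for every threshold and window length, under the weaker assumption of a summable covariance. The block scheme is Newman's \cite{Newman}, and the interpolation is that of the normal comparison method of Slepian and Berman \cite{Slepian,Berman}.

Section \ref{sec:model} fixes the notation and compares the argument with earlier ones. Section \ref{sec:det} treats, briefly and for completeness, the deterministic two-harmonic model of \cite{ANWY}. The proof of the CLT is in Section \ref{sec:sto}, which does not depend on Section \ref{sec:det}.

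\section{PRSA algorithm and mathematical model}\label{sec:model}

\subsection{PRSA algorithm}
Fix a threshold $c\in\mathbb{R}$ and an integer $L\geq1$. For a real sequence $(x_m)_{m\in\mathbb{Z}}$, put $w_m:=x_m-x_{m-1}$, and call $m$ a \emph{hinge point} if $w_m>c$. The PRSA output is the vector $z_{n,L}\in\mathbb{R}^{2L+1}$ with entries
\begin{equation}\label{eq:prsa}
z_{n,L}(\ell):=\frac{\sum_{m=-n}^n x_{m+\ell}\one_{w_m>c}}{\sum_{m=-n}^n\one_{w_m>c}},\qquad -L\leq\ell\leq L.
\end{equation}
We set $z_{n,L}:=0$ if the denominator vanishes.

\subsection{Relationship with other proofs}
The numerator and denominator of \eqref{eq:prsa} are sums of a function of a stationary sequence of Gaussian vectors. The CLT can therefore also be deduced from Arcones' vector version \cite[Theorem 4]{Arcones} of the Breuer--Major theorem \cite{BM}, together with Slutsky's theorem. That route also covers summable covariances, so our contribution is the proof and not the weaker hypothesis. Citing Arcones' theorem leaves the work to its proof. There one expands in Hermite polynomials, bounds the tail of the expansion uniformly in $n$, and treats the remaining terms by the method of moments or by Malliavin calculus; see \cite{NPP} and \cite[Chapter 7]{NP}. Another classical route \cite{Malevich,Cuzick} approximates the process by a finitely dependent one. It needs a variance estimate for the error and a CLT for finitely dependent sequences.

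The closest arguments come from the theory of association. Newman \cite{Newman} compared the characteristic function of a sum of associated variables with that of independent blocks, and Section \ref{sec:blocks} follows his scheme. Gaussian vectors satisfy a covariance inequality for Lipschitz functions, called quasi-association \cite{Shashkin}, which can replace association in this scheme. Bulinski, Spodarev and Timmermann \cite{BST} used it for volumes of excursion sets. They prove a CLT for a Lipschitz approximation of the indicator and then remove the approximation by separate variance estimates. McAuley \cite{McAuley} established a form of quasi-association for topological functionals of smooth Gaussian fields, using a covariance formula based on interpolation, and derived a CLT for integrable covariances. For the normal comparison method and its use in limit theorems, see \cite{Piterbarg}.

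Proposition \ref{prop:comparison} is an inequality of this family, adapted to the PRSA summands. It separates all blocks in one interpolation. Its constant is uniform in the smoothing of the indicator, so the smoothing is removed while the number of summands is still fixed. The unbounded factor is absorbed by an exponential change of measure. As a result, no approximation of the summands has to be carried through the limit $n\to\infty$. Apart from elementary properties of Gaussian vectors, the proof uses only the CLT for i.i.d.\ variables and the standard theorems of L\'evy, Slutsky and Cram\'er--Wold.

\subsection{Mathematical model}\label{sec:gaussmodel}
In the stochastic model, $(x_m)_{m\in\mathbb{Z}}$ is a centered stationary Gaussian process with covariance $C(k):=\E[x_0x_k]$, and $C(0)>C(1)$. Then
\[
\tau^2:=\Var(w_0)=2(C(0)-C(1))>0,\qquad p:=\Prob(w_0>c)>0,
\]
and we define
\[
\zeta_\ell:=\frac{\E[x_\ell\one_{w_0>c}]}{p},\qquad \zeta:=(\zeta_\ell)_{-L\leq\ell\leq L}.
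\]
The deterministic model is a sum of two sampled sinusoids, specified in the next section.

\section{PRSA of deterministic signals}\label{sec:det}

The following is \cite[Theorem 3.1]{ANWY}. The proof is a condensed form of the equidistribution argument given there. We write $y_+:=\max(y,0)$.

\begin{thm}\label{thm:det}
Let $x_m=\cos(2\pi\xi_1m+\varphi_1)+A\cos(2\pi\xi_2m+\varphi_2)$, where $A>0$, $\varphi_1,\varphi_2\in\mathbb{R}$, $\xi_1,\xi_2\in(0,1)$, and $1,\xi_1,\xi_2$ are linearly independent over $\mathbb{Q}$. Put $a_1:=\sin(\pi\xi_1)$ and $a_2:=A\sin(\pi\xi_2)$, and assume $c<2(a_1+a_2)$. Then, as $n\to\infty$,
\[
z_{n,L}(\ell)\to B_1\sin(\pi\xi_1(2\ell+1))+B_2\sin(\pi\xi_2(2\ell+1)),
\]
where $B_1=J(a_1,a_2)/D$, $B_2=AJ(a_2,a_1)/D$, and
\begin{align*}
J(a,b)&:=\int_{-1}^1\sqrt{\frac{\big(1-(c/2-bu)^2/a^2\big)_+}{1-u^2}}\,du,\\
D&:=\int_{-1}^1\int_{-1}^1\frac{\one_{a_1u+a_2v>c/2}}{\sqrt{(1-u^2)(1-v^2)}}\,du\,dv>0.
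\end{align*}
\end{thm}

\begin{proof}
Let $\delta_j:=\pi\xi_j(2\ell+1)$, and let $(\theta_1,\theta_2)$ be the point of the torus $[-\pi,\pi)^2$ given by $\theta_j=\pi\xi_j(2m-1)+\varphi_j+\pi/2$ modulo $2\pi$. Then
\[
x_{m+\ell}=\sin(\theta_1+\delta_1)+A\sin(\theta_2+\delta_2),\qquad w_m=2a_1\cos\theta_1+2a_2\cos\theta_2.
\]
The set $H:=\{a_1\cos\theta_1+a_2\cos\theta_2>c/2\}$ is open, contains the origin, and has a boundary of measure zero. Its area is $4D$. By Weyl's theorem \cite[Chapter 1]{KN}, the average of a Riemann integrable function along these points converges to its mean over the torus. Hence $z_{n,L}(\ell)$ tends to the mean of $\sin(\theta_1+\delta_1)+A\sin(\theta_2+\delta_2)$ over $H$.

For fixed $\theta_2$, the section of $H$ is the symmetric arc $\{\cos\theta_1>t\}$, possibly empty or full, where $t=(c/2-a_2\cos\theta_2)/a_1$. The integral of $\sin(\theta_1+\delta_1)$ over this arc is $2\sqrt{(1-t^2)_+}\,\sin\delta_1$. Integrating in $\theta_2$ gives $4J(a_1,a_2)\sin\delta_1$. In the same way, the second harmonic contributes $4AJ(a_2,a_1)\sin\delta_2$.
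\end{proof}

\begin{rem}
For $c=0$, symmetry gives $D=\pi^2/2$. With $\lambda:=a_2/a_1$, and after rescaling $u$ in $J(a_2,a_1)$, we obtain
\begin{align*}
B_1&=\frac{4}{\pi^2}\int_0^{\min(1,1/\lambda)}\sqrt{\frac{1-\lambda^2u^2}{1-u^2}}\,du,\\
B_2&=\frac{4A\lambda}{\pi^2}\int_0^{\min(1,1/\lambda)}\sqrt{\frac{1-u^2}{1-\lambda^2u^2}}\,du,
\end{align*}
in agreement with \cite{ANWY}. The formula for $B_2$ displayed there for general $c$ omits the factor $A$.
\end{rem}

\section{PRSA for stochastic processes}\label{sec:sto}

\subsection{Preliminaries}
We begin with the comparison inequality. It concerns a finite Gaussian family with arbitrary means, whose covariance matrix may be singular.

\begin{prop}[Cost of making blocks independent]\label{prop:comparison}
Let $I$ be a finite set partitioned into blocks, and write $i\not\sim j$ when $i$ and $j$ lie in different blocks. Let $Z_m=(u_m,w_m)$, $m\in I$, be jointly Gaussian, with $\Var(w_m)=\tau^2>0$ and $\E[\cosh^2u_m]\leq M$ for all $m$. Let $\gamma_{ij}$ be the largest absolute value of the covariance between a coordinate of $Z_i$ and a coordinate of $Z_j$. Put
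\[
S:=\sum_{m\in I}u_m\one_{w_m>c},
\]
and let $S'$ be a sum of independent copies of the block sums of $S$, one for each block. Then, for every $C^2$ function $\psi:\mathbb{R}\to\mathbb{C}$ with bounded second derivative,
\begin{equation}\label{eq:comparison}
|\E\psi(S)-\E\psi(S')|\leq K\|\psi''\|_\infty\sum_{i\not\sim j}\gamma_{ij},
\end{equation}
where the sum is over ordered pairs, $K:=\frac{\pi}{4}M(1+\kappa)^2$ and $\kappa:=(2\pi\tau^2)^{-1/2}$.
\end{prop}

\begin{proof}
Let $Z'$ be independent of $Z=(Z_m)_{m\in I}$ and have independent blocks, each distributed as the corresponding block of $Z$. The two vectors have the same mean $\mu$. Their covariance matrices $\Sigma$ and $\Sigma'$ agree within blocks, and $\Sigma'$ vanishes across blocks. For $0\leq s\leq1$, set
\[
Z^s:=\mu+\sqrt{s}\,(Z-\mu)+\sqrt{1-s}\,(Z'-\mu).
\]
This vector has covariance $s\Sigma+(1-s)\Sigma'$. So each $Z^s_m=(u^s_m,w^s_m)$ has the law of $Z_m$, and for $i\not\sim j$ the correlation of $w_i^s$ and $w_j^s$ lies in $[-s,s]$.

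Let $g$ be smooth and nondecreasing, equal to $0$ on $(-\infty,c]$ and to $1$ on $[c+\varepsilon,\infty)$. Thus $g'$ is a probability density. Define
\[
f(u,w):=u\,g(w),\qquad \Psi(z):=\psi\Big(\sum_{m\in I}f(z_m)\Big).
\]
The function $\Psi$ and its first two derivatives grow at most polynomially. We may therefore differentiate under the expectation and apply Gaussian integration by parts, $\E[(Y_a-\E Y_a)G(Y)]=\sum_b\Cov(Y_a,Y_b)\E[\partial_bG(Y)]$, to $Z$ and to $Z'$. With $a,b$ running over all scalar coordinates, this gives, for $0<s<1$,
\begin{align*}
\frac{d}{ds}\E\Psi(Z^s)
&=\frac12\sum_a\E\Big[\Big(\frac{(Z-\mu)_a}{\sqrt{s}}-\frac{(Z'-\mu)_a}{\sqrt{1-s}}\Big)\partial_a\Psi(Z^s)\Big]\\
&=\frac12\sum_{a,b}(\Sigma-\Sigma')_{ab}\,\E[\partial_a\partial_b\Psi(Z^s)].
\end{align*}
A term can be nonzero only if $a$ is a coordinate of $z_i$ and $b$ is a coordinate of $z_j$, with $i\not\sim j$. Then $i\neq j$, so
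\[
\partial_a\partial_b\Psi(z)=\psi''\Big(\sum_m f(z_m)\Big)\,\partial_af(z_i)\,\partial_bf(z_j).
\]
Since $\max(1,|u|)\leq\cosh u$, we have $|\partial_uf|+|\partial_wf|\leq(1+g'(w))\cosh u$. Therefore
\begin{equation}\label{eq:derivative}
\Big|\frac{d}{ds}\E\Psi(Z^s)\Big|\leq\frac12\|\psi''\|_\infty\sum_{i\not\sim j}\gamma_{ij}\,\E\big[R_{ij}\cosh u_i^s\cosh u_j^s\big],
\end{equation}
where $R_{ij}:=(1+g'(w_i^s))(1+g'(w_j^s))$.

The product $\cosh u_i^s\cosh u_j^s$ is the average of the four variables $e^v$ with $v=\pm u_i^s\pm u_j^s$. Under the probability measure $e^v\,d\Prob/\E e^v$, the pair $(w_i^s,w_j^s)$ is Gaussian with a shifted mean and the \emph{same covariance}, as its Laplace transform shows. Its marginal densities are thus at most $\kappa$, and its joint density is at most $\kappa^2/\sqrt{1-s^2}$. Expanding $R_{ij}$ and using $\int g'=1$, we get
\[
\frac{\E[R_{ij}e^v]}{\E e^v}\leq1+2\kappa+\frac{\kappa^2}{\sqrt{1-s^2}}\leq\frac{(1+\kappa)^2}{\sqrt{1-s^2}}.
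\]
The average of the four numbers $\E e^v$ is $\E[\cosh u_i^s\cosh u_j^s]$, which is at most $M$ by the Cauchy--Schwarz inequality. So the expectation on the right of \eqref{eq:derivative} is at most $M(1+\kappa)^2/\sqrt{1-s^2}$.

Integrating over $s$, with $\int_0^1(1-s^2)^{-1/2}ds=\pi/2$, we find that $|\E\Psi(Z)-\E\Psi(Z')|$ is at most the right side of \eqref{eq:comparison}, whatever the value of $\varepsilon$. As $\varepsilon\to0$, $g(w)\to\one_{w>c}$ for every $w$. Since $|f(u,w)|\leq|u|$ and $\psi$ grows at most quadratically, dominated convergence gives \eqref{eq:comparison}.
\end{proof}

\begin{rem}
The covariances inside a block do not move. This is why no term containing $\psi'$ or $g''$ appears in \eqref{eq:derivative}.
\end{rem}

\subsection{Law of large numbers}
We return to the model of Section \ref{sec:gaussmodel}. By a \emph{weight} we mean a sequence $u_m=\beta+\sum_{|\ell|\leq L}\alpha_\ell x_{m+\ell}$ with fixed real coefficients. Put
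\[
\Gamma(h):=\max_{|j|\leq2L}|C(h+j)|.
\]
The function $\Gamma$ tends to zero at infinity if $C$ does, and it is summable if $C$ is. For weights $u$ and $\tilde u$, the covariance between a coordinate of $(u_i,w_i)$ and a coordinate of $(\tilde u_j,w_j)$ is bounded in absolute value by a constant times $\Gamma(j-i)$. Below, $K_1$ and $K_2$ are constants depending only on $C$ and the weights.

Apply Proposition \ref{prop:comparison} to the two pairs $(u_0,w_0)$ and $(\tilde u_h,w_h)$, each forming its own block, with $\psi(y)=y^2/2$. The difference $\E\psi(S)-\E\psi(S')$ is then the covariance of the two summands. Hence
\begin{equation}\label{eq:cov}
|\Cov(u_0\one_{w_0>c},\,\tilde u_h\one_{w_h>c})|\leq K_1\Gamma(h),\qquad h\in\mathbb{Z}.
\end{equation}

\begin{prop}\label{prop:lln}
If $C(k)\to0$ as $k\to\infty$, then for every weight $u$,
\[
\frac{1}{2n+1}\sum_{m=-n}^nu_m\one_{w_m>c}\to\E[u_0\one_{w_0>c}]\quad\text{in }L^2.
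\]
Consequently $z_{n,L}\to\zeta$ in probability. Moreover,
\[
\zeta_\ell=\frac{C(\ell)-C(\ell+1)}{p\,\tau\sqrt{2\pi}}\,e^{-c^2/(2\tau^2)}.
\]
\end{prop}

\begin{proof}
By \eqref{eq:cov}, the variance of the average is at most $\frac{K_1}{2n+1}\sum_{|h|\leq2n}\Gamma(h)$, which tends to zero. The weights $u_m=x_{m+\ell}$ and $u_m=1$ give the limit of $z_{n,L}$. The formula for $\zeta_\ell$ follows, as in \cite{ANWY}, from the identities
\[
\E[x_\ell\mid w_0]=\frac{C(\ell)-C(\ell+1)}{\tau^2}\,w_0,\qquad
\E[w_0\one_{w_0>c}]=\frac{\tau}{\sqrt{2\pi}}\,e^{-c^2/(2\tau^2)}.\qedhere
\]
\end{proof}

\subsection{Block estimates and CLT preparations}\label{sec:blocks}
Next we use Proposition \ref{prop:comparison} with an exponential test function.

\begin{prop}\label{prop:scalar}
Assume $\sum_k|C(k)|<\infty$. Let $u$ be a weight such that $F_m:=u_m\one_{w_m>c}$ has mean zero, and put $S_N:=F_1+\dots+F_N$. Then, as $N\to\infty$,
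\[
\frac{S_N}{\sqrt N}\xrightarrow{d}\mathcal{N}(0,\sigma^2),\qquad\sigma^2:=\sum_{h\in\mathbb{Z}}\Cov(F_0,F_h).
\]
\end{prop}

\begin{proof}
The series converges absolutely by \eqref{eq:cov}, so
\[
\sigma_k^2:=\frac{\Var(S_k)}{k}=\sum_{|h|<k}\Big(1-\frac{|h|}{k}\Big)\Cov(F_0,F_h)\underset{k\to\infty}{\longrightarrow}\sigma^2.
\]
Fix $k\geq1$ and cut $\{1,\dots,N\}$ after each multiple of $k$. The sum $S'_N$ with independent blocks consists of $\lfloor N/k\rfloor$ independent copies of $S_k$ and a remainder of fewer than $k$ terms. By the CLT for i.i.d.\ variables, $S_N'/\sqrt N\xrightarrow{d}\mathcal{N}(0,\sigma_k^2)$.

There are at most $N/k$ cuts, and each separates at most $|h|$ pairs $(i,i+h)$. So at most $N\min(1,|h|/k)$ such pairs have their entries in different blocks. For $t\in\mathbb{R}$, take $\psi(y)=e^{\mathrm{i}ty/\sqrt N}$, for which $\|\psi''\|_\infty=t^2/N$. Proposition \ref{prop:comparison} gives
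\[
\big|\E e^{\mathrm{i}tS_N/\sqrt N}-\E e^{\mathrm{i}tS'_N/\sqrt N}\big|\leq K_2t^2\eta_k,\qquad
\eta_k:=\sum_{h\in\mathbb{Z}}\min\Big(1,\frac{|h|}{k}\Big)\Gamma(h).
\]
It follows that
\[
\limsup_{N\to\infty}\big|\E e^{\mathrm{i}tS_N/\sqrt N}-e^{-\sigma^2t^2/2}\big|\leq K_2t^2\eta_k+\big|e^{-\sigma_k^2t^2/2}-e^{-\sigma^2t^2/2}\big|.
\]
As $k\to\infty$, we have $\eta_k\to0$ by dominated convergence, so the right side tends to zero. L\'evy's continuity theorem finishes the proof. The case $\sigma^2=0$ is included.
\end{proof}

\subsection{The central limit theorem}
The hypotheses of \cite[Theorem 4.8]{ANWY} are that $C(0)>|C(1)|$ and that $C$ decays faster than every power. They imply those of the following theorem, and the conclusion is the same.

\begin{thm}[Central limit theorem for PRSA]\label{thm:clt}
Let $(x_m)_{m\in\mathbb{Z}}$ be a centered stationary Gaussian process whose covariance satisfies $C(0)>C(1)$ and $\sum_k|C(k)|<\infty$. For every $c\in\mathbb{R}$ and $L\geq1$, we have $p=\Prob(w_0>c)>0$ and
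\[
\sqrt{2n+1}\,(z_{n,L}-\zeta)\xrightarrow{d}\mathcal{N}(0,V_L)\qquad\text{as }n\to\infty,
\]
where, for $-L\leq\ell,\ell'\leq L$,
\[
V_L(\ell,\ell')=\frac{1}{p^2}\sum_{h\in\mathbb{Z}}\Cov\big((x_\ell-\zeta_\ell)\one_{w_0>c},\,(x_{\ell'+h}-\zeta_{\ell'})\one_{w_h>c}\big).
\]
Each of these series converges absolutely.
\end{thm}

\begin{proof}
We have $p>0$ because $\tau>0$. Absolute convergence is \eqref{eq:cov} for the weights $x_{m+\ell}-\zeta_\ell$ and $x_{m+\ell'}-\zeta_{\ell'}$. The substitution $h\mapsto-h$ shows that $V_L$ is symmetric.

Fix $\alpha\in\mathbb{R}^{2L+1}$, and take the weight $u_m=\sum_{|\ell|\leq L}\alpha_\ell(x_{m+\ell}-\zeta_\ell)$. By the definition of $\zeta$, the variables $F_m=u_m\one_{w_m>c}$ have mean zero. With $N=2n+1$, formula \eqref{eq:prsa} gives
\[
\sqrt N\,\alpha^\top(z_{n,L}-\zeta)=\frac{N^{-1/2}\sum_{m=-n}^nF_m}{N^{-1}\sum_{m=-n}^n\one_{w_m>c}}
\]
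whenever the denominator is nonzero. By Proposition \ref{prop:lln}, the denominator tends to $p>0$ in probability. By Proposition \ref{prop:scalar} and stationarity, the numerator converges in distribution to a centered normal law of variance $\sum_h\Cov(F_0,F_h)=p^2\,\alpha^\top V_L\alpha$. Slutsky's theorem shows that the ratio converges in distribution to $\mathcal{N}(0,\alpha^\top V_L\alpha)$. Since $\alpha$ is arbitrary, the Cram\'er--Wold theorem gives the result.
\end{proof}

\section{Conclusion and future direction}
For Gaussian input, the law of large numbers, the finiteness of the limiting covariance and the CLT for PRSA all follow from inequality \eqref{eq:comparison}. The proof is short because the derivative of the hinge rule has finite total mass. It does not recover the Breuer--Major theorem for arbitrary square integrable functions or for nonsummable covariances.

Two directions suggest themselves. First, Proposition \ref{prop:comparison} allows arbitrary means and does not assume stationarity. It may therefore be useful for an oscillatory signal observed in Gaussian noise, a problem raised in \cite{ANWY}. Second, both the interpolation and the change of measure rely on Gaussianity, and non-Gaussian input would need a substitute for each.

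\end{document}
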